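# First-Order Query Answering on the Infinite Chase of Weakly-Sticky Datalog±

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sticky and weakly-sticky (WS) Datalog± programs allow joins in rule bodies, and their chase is in general neither finite nor tree-like. Grounding and rewriting algorithms are known for conjunctive queries over them. We consider arbitrary first-order queries, with negation, equality and alternating quantifiers over nulls, evaluated on the Skolem chase of single-head TGDs. We prove that *(1)* for WS programs these queries are decidable, and take polynomial time in the data when the rules and the query are fixed; and *(2)* for sticky programs each of them can be rewritten, independently of the data, into a first-order query on the database with the same null-free answers. The data complexity is therefore that of conjunctive queries, although the combined complexity is non-elementary. Our method eliminates one quantifier at a time by combining grounding with unification.

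## 1 Introduction

Datalog± languages describe ontologies by existential rules, or tuple-generating dependencies (TGDs). The chase applies these rules to a database and invents nulls for the existential variables. The result is a canonical, often infinite, virtual database. This paper asks whether that database can be queried like an ordinary one, with all of first-order (FO) logic.

Consider $D=\{\mathit{part}(a),\mathit{part}(b),\mathit{fragile}(a)\}$ and the sticky rules

$$\begin{aligned}
\mathit{part}(X),\mathit{part}(Y)&\to\exists Z\;\mathit{asm}(X,Y,Z),\\
\mathit{asm}(X,Y,Z)&\to \mathit{part}(Z),\\
\mathit{asm}(X,Y,Z),\mathit{fragile}(X)&\to \mathit{care}(X,Z).
\end{aligned}$$

Any two parts can be assembled into a new part, which needs care if its first component is fragile. On the chase, the query

$$\mathit{part}(X)\wedge\forall Y\forall Z\,\big(\mathit{asm}(X,Y,Z)\to\neg\exists W\,\mathit{care}(W,Z)\big)$$

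returns $b$ and every null. Such queries cannot simply be run on a long enough prefix of the chase. For instance, "every assembly is a component of another" is true in the chase and false in every finite subset of it that contains an assembly. Tree decompositions do not help either, since the assemblies of pairs drawn from an infinite chain of parts form a grid.

Calì, Gottlob and Pieris [3] introduced sticky and WS programs. They showed that conjunctive queries (CQs) are FO-rewritable for the former, and in PTIME in data complexity for the latter. Milani, Calì and Bertossi [14] gave two deterministic CQ algorithms for WS programs: a chase that is resumed after freezing nulls, and a hybrid of partial grounding and rewriting. The first was extended to larger classes in [2]. For sticky rules, regular path queries are decidable [15], and default negation in rule bodies has been studied in [1]. These results do not cover alternating quantification over nulls.

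Queries with negation need a choice of semantics. Truth in all models is undecidable already for CQs with safe negation over DL-Lite$_{\rm core}$ [12], which suggests fixing a canonical model. Core models are used in [6]. We use the *Skolem*, or semi-oblivious, chase [13], which is the least Herbrand model of the Skolemized rules. For unions of CQs, the null-free answers on it are the certain answers. For other queries, our results concern this particular model.

We obtain the following results for single-head TGDs.

1. The FO theory of the Skolem chase of a WS program is decidable. The answers to an FO query, including those with nulls, are described by a Boolean combination of finitely many term patterns. For fixed rules and query, this description is computed in polynomial time (Theorem 1).
2. For sticky rules, every FO query on the Skolem chase has a computable FO rewriting over the database that returns its null-free answers (Theorem 2).

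To our knowledge, decidability was not known even for joinless rules. The closest results concern term algebras. Their FO theory is decidable by work of Mal'cev [11], and it remains so with predicates for regular tree languages [5]. The terms of a sticky chase need not form a regular language (Example 1).

We use several known ideas. Removing joins by partial grounding comes from [14]. Our pruning test adapts a kernel for geometric covering problems [9] to term equations, whose dimension theory is developed in [10]. The elimination of quantifiers is organized like Collins's cylindrical decomposition [4]. Proofs not given in the text appear in full in the Appendix.

## 2 Preliminaries

### 2.1 Basic definitions

A *program* $\mathcal P=(\Sigma,D)$ consists of a finite set of TGDs with one head atom each and a finite database. Rules may contain constants, and we assume that $\mathcal P$ has at least one constant. The *frontier* of a rule is the set of variables shared by its body and head.

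We Skolemize a rule $\mathit{body}\to\exists Z_1\dots Z_m\,H$ with frontier $\bar X$ and $m\ge1$ as follows, where $\bar Z_i$ stands for $Z_1,\dots,Z_i$:

$$\begin{aligned}
\mathit{body}&\to g_{f_1}(\bar X,f_1(\bar X)),\\
g_{f_i}(\bar X,\bar Z_i)&\to g_{f_{i+1}}(\bar X,\bar Z_i,f_{i+1}(\bar X,\bar Z_i))\qquad(1\le i<m),\\
g_{f_m}(\bar X,\bar Z_m)&\to H.
\end{aligned}$$

The Skolem symbols $f_i$ and the predicates $g_{f_i}$ are fresh. The *chase* of $\mathcal P$ is the least set of ground atoms that contains $D$ and is closed under the resulting rules. On the original predicates, this is the usual Skolem chase up to the naming of nulls.

*Terms* are built from variables, constants of $\mathcal P$ and Skolem symbols. The *domain* $T$ consists of the constants of $\mathcal P$ and the arguments of chase atoms. We call $g_f(\bar t,f(\bar t))$ the *birth atom* of $f(\bar t)$. A Skolem term is in $T$ exactly when its birth atom is in the chase, so $T$ is closed under subterms.

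An *FO query* is a formula with equality over the original predicates. We take it to be constant-free, since constants can be supplied as values of free variables. It is evaluated on the chase, with quantifiers ranging over $T$ and distinct terms unequal.

We can remove the predicates from a query. For each of its predicates $R$, add the rule $R(\bar X)\to g_{f_R}(\bar X,f_R(\bar X))$ with $f_R$ fresh. Relativize the quantifiers to terms not headed by any $f_R$, and replace $R(\bar X)$ by $\exists Z\,(Z=f_R(\bar X))$. It thus suffices to evaluate over the enlarged $T$ *equational formulas*, whose atoms are $X=Y$ and $Y=f(\bar X)$. From now on, $\Sigma$ is Skolemized and includes these rules.

*Bounded* means bounded by a computable function of the rules and the query, independently of $D$. *Polynomial* means polynomial in $|D|$ for fixed rules and query. Terms are stored as directed acyclic graphs, on which unification takes polynomial time [16]. Substitutions are written on the right.

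### 2.2 Sticky and Weakly-Sticky Programs

The *marked* body variables form the least set with two properties. A variable missing from the head of its rule is marked. A variable is also marked if it occurs in the head at a position where some rule body has a marked variable. A program is *sticky* if no marked variable is repeated in a body.

The *dependency graph* [7] has the predicate positions as vertices. From each body position of a frontier variable, it has an edge to each head position of that variable, and a *special* edge to each existential position of the head. The *rank* of a position is the supremum of the numbers of special edges on paths ending there. A program is *WS* if every repeated marked variable occurs in its body at some position of finite rank. In both definitions, a Skolem term in a head counts as an existential variable. The transformations above preserve both classes (see the Appendix).

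We fix a finite, subterm-closed set $K$ of ground terms that contains the constants of $\Sigma$.

- For a WS program, $K$ consists of all ground terms of height at most $\ell$, the largest finite rank ($0$ if there is none). Constants have height $0$. This set has polynomial size.
- For the rewriting of sticky programs, $K$ consists of the constants of $\Sigma$. This set has bounded size.

A *proof tree* has facts of $D$ at its leaves and ground rule applications at its inner nodes. A *join value* is the value of a repeated body variable at some node.

**Lemma 1.** *With either choice of $K$:*

*(a) A join value outside $K$ is the value of a frontier variable at the node of the join and at all its ancestors.*

*(b) Let $z\in T$ be a Skolem term, and let the set $A$ contain $K$ and the arguments of $z$. The birth atom of every Skolem subterm of $z$ has a proof tree whose join values all lie in $A$.*

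### 2.3 Patterns

A *$k$-pattern* is a $k$-tuple of terms, taken up to renaming of variables. We write $p\le p'$ if $p$ is an instance of $p'$. The *meet* $p\wedge p'$ is the most general common instance, when there is one. A *place* is a node in the syntax tree of a component; roots have depth $0$.

A term or pattern is *$c$-shallow* if each of its variables has an occurrence at depth at most $c$. It is *$c$-tight* if all its subterms are $c$-shallow. Tight terms can be arbitrarily deep: $f(X,f(X,\dots f(X,X)\dots))$ is $1$-tight. Most general unifiers (mgus) are taken to be idempotent and to introduce no new variables.

**Lemma 2.** *Let $k$ and $c$ be bounded.*

*(a) Substituting $c'$-tight terms into a $c$-tight term gives a $(c+c')$-tight term. A solvable system of equations between $c$-tight terms in $m$ variables has an mgu with $2^mc$-tight values.*

*(b) Meets of $c$-shallow patterns are $c$-shallow. So is $r\gamma$, if $r$ is $c$-shallow and $\gamma$ is an mgu of equations over its variables. Strict chains of $c$-shallow $k$-patterns have bounded length.*

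*(c) The closure under meets of a polynomial-size set of $c$-tight $k$-patterns is boundedly tight and computable in polynomial time.*

## 3 Grounding with Symbolic Nulls

In this section we compute which nulls can be created with prescribed arguments. Those arguments may contain variables, so one computation serves infinitely many tuples of the chase.

Let $B$ be a finite set of non-variable terms. An *annotated atom* is an atom in which some positions are *pinned*; these must hold terms of $K\cup B$. Its *shape* consists of its predicate, its pinned positions and their terms. The *$B$-derivable* annotated atoms are given by three clauses.

- **(D1)** Every annotation of a fact of $D$ is derivable.
- **(D2)** For $b=f(\bar s)\in B$, every annotation of $g_f(\bar s,b)$ that pins the last position is derivable.
- **(D3)** Take an instance of a rule, and a set $V$ of the rule's variables that includes all repeated body variables. Pin exactly the positions where the rule has a constant or a variable of $V$. A Skolem position in the head may also be pinned, if its variables are in $V$ and its instance is in $K$. Suppose the annotated body atoms are derivable, and each term pinned in them is in $K$ or is pinned in the head. Then the annotated head is derivable.

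Thus only pinned terms are joined on, and a pinned term outside $K$ is never dropped.

A *request* is an expression $\rho=f(b_1,\dots,b_n)$, where each $b_i$ is a non-variable term or a blank $*$. Let $B_\rho$ be the set of non-blank $b_i$. We define $\mathrm{Gen}(\rho)$ as the set of terms $s$ such that an atom $g_f(s_1,\dots,s_n,s)$ is $B_\rho$-derivable with $s_i=b_i$ pinned for each non-blank $b_i$.

**Example 1.** Take $D=\{n(a)\}$ and the joinless rules

$$n(X)\to g_h(X,h(X)),\qquad g_h(X,Y)\to n(Y),\qquad n(X)\to l(X,X),$$
$$l(X,Y)\to g_f(X,Y,f(X,Y)),\qquad g_f(X,Y,Z)\to l(X,Z).$$

Here $f(h^i(a),h^j(a))\in T$ exactly when $i=j$, so $T$ is not regular. For $b=h(Y)$, the set $\mathrm{Gen}(f(b,*))$ contains $f(b,b)$, $f(b,f(b,b))$, and so on. All these terms are $2$-tight. ∎

**Lemma 3.** *Let $s\in\mathrm{Gen}(\rho)$.*

*(a) If $\theta$ is ground and $B_\rho\theta\subseteq T$, then $s\theta\in T$.*

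*(b) For every substitution $\sigma$, we have $s\sigma\in\mathrm{Gen}(\rho\sigma)$.*

*(c) The variables of $s$ occur in $B_\rho$. If the terms of $B_\rho$ are $c$-tight, then $s$ is $(c+1)$-tight.*

For a converse to (a), let $A\supseteq K$ be a finite set of ground terms. We give each $a\in A$ a *name* $\hat a$. A constant is its own name. The name of $a=f(a_1,\dots,a_n)$ is $f(e_1,\dots,e_n)$, where $e_i=\hat a_i$ if $a_i\in A$, and $e_i$ is a new variable $Y_{a,i}$ otherwise. Let $\theta_A$ send each $Y_{a,i}$ to $a_i$. Then $\hat a\theta_A=a$, and every term of $K$ is its own name.

**Lemma 4.** *Suppose the birth atom of $a\in A$ has a proof tree whose join values all lie in $A$. Let $\rho$ be $\hat a$ with its variable arguments replaced by blanks. Then some $s\in\mathrm{Gen}(\rho)$ satisfies $s\theta_A=a$.*

The set $\mathrm{Gen}(\rho)$ can be infinite. Pruning by homomorphisms, as in [14], would lose the witnesses that inequalities need, so we use a different test.

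A *flat* is the set of $n$-tuples of terms that solve a finite system of equations in $n$ unknowns. Ordinary variables are treated as constants here, and the empty set is a flat. Given a finite set $M$ of tuples and a number $N\ge1$, a non-empty flat $F$ is *saturated* if

$$|F\cap M|>N\cdot|F'\cap M|\quad\text{for every flat }F'\subsetneq F.$$

The point of this condition is that $N$ flats cannot cover $M$ unless one of them contains all of $F$. We identify an atom with its tuple of arguments. The algorithm $\mathsf{Sample}_N(\rho)$ has the following steps.

1. Start with an empty set of stored atoms for each shape.
2. Take an atom obtained by (D1), by (D2) for $B_\rho$, or by (D3) from stored atoms. Store it unless it lies in a flat that is saturated for the stored atoms of its shape.
3. Repeat Step 2 until nothing more can be stored.
4. Return the members of $\mathrm{Gen}(\rho)$ witnessed by stored atoms.

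**Lemma 5.** *For fixed $\Sigma$, $\mathsf{Sample}_N(\rho)$ runs in time polynomial in $|D|$, $N$ and the size of $\rho$. If the argument tuple of some term of $\mathrm{Gen}(\rho)$ avoids $N$ given flats, then so does that of some returned term. If $|K|$ and $N$ are bounded, the returned terms have $B_\rho$-derivations of bounded depth.*

## 4 Partial Grounding of a Quantifier

We now compute witnesses for a quantified variable as terms in the other variables. Let $p$ be a boundedly tight $(k+1)$-pattern of polynomial size whose last component is not a variable. It has boundedly many variables. Let $S$ consist of $K$ and the subterms of $p$.

An *unfolding* of $p$ is a pattern $p\tau$ obtained by ordering the variables of $p$ and choosing, for each variable $U$ in turn, one of the following as $U\tau$:

- a constant;
- the term $U'\tau$, for an earlier variable $U'$;
- a term $f(e_1,\dots,e_n)$, where each $e_i$ is either a distinct new variable or $s\tau$ for some $s\in S$ whose variables are all earlier than $U$.

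There are polynomially many unfoldings, and they are boundedly tight by Lemma 2(a). Each variable of an unfolding is an argument of exactly one distinct subterm, and occurs once among its arguments. Call the subterms with a variable argument *open*. There are boundedly many of them.

Write an unfolding as $(r_0,q)$, and call the $k$-pattern $r_0$ its *base*. Given an instance $r=r_0\sigma_0$ of the base, the nondeterministic algorithm $\mathsf{Complete}$ proceeds as follows.

1. List the Skolem subterms $q^1,\dots,q^m$ of $q$ that are not subterms of $r_0$, each after its own subterms.
2. For $j=1,\dots,m$, write $q^j=f(e_1,\dots,e_n)$. Form the request $\rho_j$ that has a blank where $e_i$ is a variable, and $e_i\sigma_{j-1}$ elsewhere. Choose $s\in\mathrm{Gen}(\rho_j)$, failing if there is none. Extend $\sigma_{j-1}$ to $\sigma_j$ by sending each variable $e_i$ to the $i$-th argument of $s$. Then $q^j\sigma_j=s$.
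3. Return $w=q\sigma_m$.

Step 2 is well defined because each variable is an argument of a single subterm. The variables inside a non-variable $e_i$ already have values, and the variable arguments of $q^j$ do not. We call $w$ a *completion over $r$*. It is *$N$-sampled* if every choice comes from $\mathsf{Sample}_N(\rho_j)$.

**Example 2.** (Example 1 cont.) The pattern $(U,f(U,V))$ has the unfolding $(b,f(b,f(b,Y')))$, where $b=h(Y)$. Over $r=b$, the first request is $f(b,*)$. Choosing $f(b,b)$ sets $Y'$ to $b$. The second request, $f(b,f(b,b))$, has no blank and succeeds. This completion lies in $T$ whenever $h(Y)$ does. ∎

**Lemma 6.** *Every completion $w$ over $r$ uses only variables of $r$, and $r\theta\in T^k$ implies $w\theta\in T$. If $r$ is boundedly tight and of polynomial size, and $N$ is polynomial, then the $N$-sampled completions are boundedly tight and can be listed in polynomial time.*

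The next lemma shows that sampled completions suffice as witnesses, even under negative conditions.

**Lemma 7.** *Let $E_1,\dots,E_{N'}$, with $N'\le N$, be systems of equations over the variables of $p$. Let $(\bar t,z)=p\theta\in T^{k+1}$, where $\theta$ solves no $E_i$. Then $p$ has an unfolding, with base $r_0\ge\bar t$, that has the following property. Over every $r$ with $\bar t\le r\le r_0$, it has an $N$-sampled completion $w$ such that $(r,w)=p\eta$ and $\eta$ solves no $E_i$.*

## 5 A Hybrid Approach to First-Order Queries

### 5.1 Weakly-Sticky Programs

A *decomposition* of arity $k$ is a finite set $\mathcal C$ of $k$-patterns that contains $(X_1,\dots,X_k)$ and is closed under meets. For every pattern $p$, and in particular every ground tuple, there is a least member $\mathcal C(p)$ above $p$. A decomposition is *small* if it is boundedly tight and has polynomial size.

Let $\mathcal C$ be a small $c$-tight decomposition of arity $k+1$, with $c\ge1$. A *skeleton* is a $(k+1)$-pattern with no variable at depth below $c$, and with distinct variables at all places of depth $c$. There are polynomially many skeletons, and every ground tuple is an instance of one.

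Let $p$ be a pattern with no variable at depth below $c$, and let $p'\in\mathcal C$. We express matching $p'$ by equations over the variables of $p$. For each variable $Y$ of $p'$, fix a place of depth at most $c$ where it occurs, and let $Y\mu$ be the subterm of $p$ at that place. Let $E(p,p')$ be the system $p=p'\mu$, or an unsatisfiable system if $p$ lacks one of these places. All instances of $p$ have the same places of depth at most $c$. Hence $p\eta=p'\xi$ forces $\xi=\mu\eta$, and

$$p\eta\le p'\iff\eta\text{ solves }E(p,p').\tag{1}$$

The algorithm $\mathsf{Project}(\mathcal C)$ consists of these steps.

1. Compute all unfoldings of all meets of a skeleton with a member of $\mathcal C$. Put $N=|\mathcal C|$.
2. For a $k$-pattern $r$, let $W(r)$ be the set of $N$-sampled completions over $r$ of those unfoldings whose base is above $r$.
3. Let the *children* of $r$ be the patterns $r\gamma$, where $\gamma$ is an mgu of $E((r,w),p')$ for some $w\in W(r)$ and $p'\in\mathcal C$.
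4. Return the least decomposition $\mathcal C'$ that contains the bases of the unfoldings and is closed under children, together with $W(r)$ for each $r\in\mathcal C'$.

The children of $r$ isolate its exceptional instances, on which a witness matches more patterns than it does in general. Those instances receive witnesses of their own.

**Proposition 1.** *$\mathsf{Project}$ runs in polynomial time, and $\mathcal C'$ is small. For every $\bar t\in T^k$, with $r=\mathcal C'(\bar t)$,*

$$\{\mathcal C(\bar t,z):z\in T\}=\{\mathcal C(r,w):w\in W(r)\}.$$

**Theorem 1.** *Given a WS program $(\Sigma,D)$ and an FO query $\varphi$, one can compute a decomposition $\mathcal C$ and a set $\mathcal C^+\subseteq\mathcal C$ such that a tuple $\bar t$ over $T$ is an answer to $\varphi$ on the Skolem chase exactly when $\mathcal C(\bar t)\in\mathcal C^+$. For fixed $\Sigma$ and $\varphi$, this takes time polynomial in $|D|$. In particular, the FO theory of the Skolem chase is decidable, and the null-free answers are computable in PTIME in data complexity.*

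*Proof.* We construct a small decomposition by induction on the equational formula.

An equation either has no solution or defines the instances of one pattern of bounded size. For a negation, complement $\mathcal C^+$.

For a conjunction, let $\mathcal C$ consist of the pairwise meets of the two decompositions $\mathcal C_1,\mathcal C_2$. It is small and contains both, so $\mathcal C_i(\bar t)=\mathcal C_i(\mathcal C(\bar t))$. Accept $r$ when $\mathcal C_i(r)\in\mathcal C_i^+$ for $i=1,2$.

For an existential quantifier, run $\mathsf{Project}$, and accept $r$ when $\mathcal C(r,w)\in\mathcal C^+$ for some $w\in W(r)$. This is correct by Proposition 1.

There are boundedly many steps. Each takes polynomial time and is effective in $\Sigma$ and $\varphi$. □

### 5.2 Sticky Programs

For a sticky program we can keep the database constants out of $K$. The last part of Lemma 5 then shows that every quantifier has a witness whose derivation from $D$ and the other variables has bounded depth. Such derivations can be written out in a formula. In the following statement, quantifiers in a query on $D$ range over the constants of $(\Sigma,D)$.

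**Theorem 2.** *Given a sticky set $\Sigma$ and an FO query $\varphi(\bar X)$, one can compute an FO formula $\varphi^*(\bar X)$, possibly using constants of $\Sigma$, with the following property. For every database $D$ and every tuple $\bar c$ of constants of $(\Sigma,D)$, the Skolem chase satisfies $\varphi(\bar c)$ if and only if $D\models\varphi^*(\bar c)$. In particular, the data complexity is in $\mathrm{AC}^0$.*

## 6 Conclusions

The Skolem chase of a WS program supports all FO queries, although it is infinite and may contain grids. Every answer set has a finite description by patterns. As one application, we can decide whether the chase satisfies a given FO integrity constraint, such as a key on positions that hold nulls.

**Efficiency.** The PTIME bound of Theorem 1 is tight because every Datalog program is WS. For the same reason, Theorem 2 does not extend to WS programs: transitive closure is not FO-definable. The dependence on the query cannot be elementary, even for a fixed joinless program. With the first two rules of the introduction and $D=\{\mathit{part}(a)\}$, the relation $\mathit{asm}$ is the graph of an injective map $T^2\to T$ on a countably infinite set. No such pairing function has an elementary FO theory [8].

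We leave open whether similar results hold for core models, and whether Theorem 2 holds for every rule set under which CQs are FO-rewritable.

## Appendix

**The transformations of Section 2.1.** The new rule bodies have no repeated variables. A frontier variable is marked in the first rule of a Skolemization exactly when it is marked in the last. This happens exactly when it occurs in $H$ at a position where some body has a marked variable. The rules for the symbols $f_R$ have no marked variables. So the marking of the original bodies is unchanged.

A path segment through the positions of $g_{f_1},\dots,g_{f_m}$ has at most $m$ special edges. If it joins two original positions, it corresponds to an original edge, which is special if the segment has a special edge. The positions of $g_{f_R}$ have no outgoing edges. Hence finite ranks remain finite. ∎

**Proof of Lemma 1.** A term at a position of finite rank $j$ has height at most $j$, by induction on proof trees. Indeed, copied values come from positions of rank at most $j$, and the arguments of a new Skolem term come from positions of smaller rank.

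(a) With either choice of $K$, a repeated variable whose value is outside $K$ is therefore unmarked. So it occurs in the head, at a position where no body has a marked variable. The rule at the parent node has no constant at that position, since the value is outside $K$. It thus has an unmarked variable there, and the argument repeats up to the root.

(b) Take a proof tree of the birth atom of $z$. By (a), its join values lie in $K$ or are arguments of $z$. By induction on proof trees, each Skolem subterm of an argument of the root has its birth atom at some node. Take the subtree at that node. ∎

**Proof of Lemma 2.** (a) A subterm of $t\sigma$ is either a subterm of a value of $\sigma$, or $u\sigma$ for a subterm $u$ of $t$. In the second case, each of its variables is reached in at most $c$ steps inside $u$ followed by at most $c'$ more. Unification eliminates at most $m$ variables, replacing each by a subterm of the current system. Each elimination at most doubles the tightness.

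(b) Every variable of the resulting pattern is an original variable left unbound, and it keeps its original places. Now let $p\sigma<p$, with $p$ being $c$-shallow. If $\sigma$ sends some variable to a non-variable term, the number of non-variable places of depth at most $c$ grows. Otherwise this number is unchanged and the number of variables drops. Both numbers are bounded, so chains have bounded length.

(c) By (b), any meet of members is a meet of boundedly many of them. Each has boundedly many variables, so (a) applies. ∎

**Proof of Lemma 3.** (a) The substitution $\theta$ sends the atoms of (D1) and (D2) into the chase, and it preserves rule instances.

(b) Apply $\sigma$ to the derivation and keep the pins.

(c) We show by induction that each variable of a derivable atom occurs in one of its pinned terms, and that its arguments are $(c+1)$-tight. This is immediate for (D1) and (D2).

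In (D3), a variable of the head occurs in a pinned term of a body atom. That term is not ground, so it is outside $K$ and is pinned in the head. The only new non-constant term that can arise is $f(\bar s)$, in a head $g_f(\bar s,f(\bar s))$. If it is not ground, it is unpinned. Each of its variables then occurs in a pinned $s_i\in B_\rho$, and so at depth at most $c+1$. ∎

**Proof of Lemma 4.** Write $a=f(a_1,\dots,a_n)$, so that $B_\rho=\{\hat a_i:a_i\in A\}$. For a node $\nu$ of the proof tree, let $L_\nu$ be the set of those $a_i\in A$ that are arguments of every atom from $\nu$ to the root, inclusive. Working up from the leaves, we construct a $B_\rho$-derivable atom $\alpha_\nu$ such that:

- $\alpha_\nu\theta_A$ is the atom at $\nu$;
- $\alpha_\nu$ is pinned exactly where that atom has a value in $K\cup L_\nu$, and it holds there the name of the value.

At a leaf, use (D1). If the atom at $\nu$ is the birth atom of some $b\in L_\nu$, use (D2) with $\hat b$. The arguments of $b$ that lie in $K\cup L_\nu\subseteq A$ appear in $\hat b$ under their names, as required.

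Otherwise, let $V$ be the set of variables of the rule at $\nu$ whose values lie in $K\cup L_\nu$. This set contains the repeated variables. Indeed, a join value outside $K$ lies in $A$, and by Lemma 1(a) it is a frontier value from $\nu$ up to the root. So it is one of the $a_i$ and belongs to $L_\nu$.

An argument of the atom at a child $\nu'$ lies in $L_{\nu'}$ exactly when it lies in $L_\nu$. Hence the atoms $\alpha_{\nu'}$ are pinned exactly at the constants of the rule and the variables of $V$. They form an instance of the body: send each variable of $V$ to the name of its value, and each other variable to the term at its only occurrence.

Apply (D3), pinning a Skolem position if its value is in $K$. This is allowed, since its arguments are then in $K$ too. A term outside $K$ that is pinned in the body names a member of $L_\nu$. That member is an argument of the atom at $\nu$, and in the present case it is not at a Skolem position. So its name is pinned in the head, as (D3) requires.

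The last argument of the atom constructed at the root is the required $s$. ∎

**Proof of Lemma 5.** *Flats.* Consider a strictly descending chain of non-empty flats in $n$ unknowns, and solve their systems cumulatively by unification. Each step eliminates a further unknown, so the chain has at most $n+1$ members. Define $\dim F\le n$ as the largest number of strict steps in such a chain starting at $F$. Flats are closed under intersection. By the chain bound, each set $Q$ of tuples lies in a least flat $\mathrm{cl}(Q)$, which is the closure of at most $n+1$ members of $Q$.

For $Q=\{y^1,\dots,y^l\}$ with $1\le l\le n+1$, we can test $x\in\mathrm{cl}(Q)$ in polynomial time. Membership fails exactly when some equation holds on $Q$ and fails on $x$. After cancelling common outer symbols, one side of this equation can be taken to be an unknown. Every subterm $u$ of the equation then has the property that $u(y^j)$ is a subterm of $y^j$ for all $j$. Generate bottom-up the pairs

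$$\big((u(y^1),\dots,u(y^l)),\;u(x)\big)$$

for terms $u$ with this property, stopping if two distinct pairs have the same first component. This happens exactly when $x\notin\mathrm{cl}(Q)$, and there are polynomially many first components.

*Running time.* Let $M$ be the stored set of a shape. A saturated flat $F$ equals $\mathrm{cl}(F\cap M)$. In testing saturation we may replace $F'$ by $\mathrm{cl}(F'\cap M)$. So only closures of at most $n+1$ stored tuples matter, and the test in Step 2 takes polynomial time.

Put $\beta_{-1}=0$ and $\beta_j=N\beta_{j-1}+1$. By induction on $j$, a flat of dimension $j$ never holds more than $\beta_j$ stored tuples, because it is saturated once it holds that many. Hence $|M|\le\beta_n$. There are polynomially many shapes, and each stored atom adds at most one node to the term graph. This gives the time bound. If $|K|$ and $N$ are bounded, so is the total number of stored atoms, and hence the depth of their derivations.

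*Correctness.* Call an annotated atom *covered* if it belongs to every union of $N$ flats that contains the stored set $M$ of its shape. Members of a saturated flat $F$ are covered. Indeed, one flat $G$ of such a union has $|G\cap F\cap M|\ge|F\cap M|/N$, which forces $G\cap F=F$. So at termination, every atom obtainable in one step from stored atoms is covered.

We show by induction that all derivable atoms are covered. Consider an application of (D3) to covered atoms $\alpha_1,\dots,\alpha_m$, and let $M_i$ be the stored set of the shape of $\alpha_i$. Unpinned body positions hold variables that occur only once in the body. So any atoms of the same shapes can serve as premises. The resulting head has a fixed shape, and is given by a fixed tuple $\Phi$ of terms in the arguments of the premises.

Let $U$ be a union of $N$ flats containing the stored set of the head's shape. Then $\Phi(M_1\times\dots\times M_m)\subseteq U$. When all premises but one are fixed, the preimage of $U$ is again a union of $N$ flats. We can therefore replace $M_1$ by $\{\alpha_1\}$, then $M_2$ by $\{\alpha_2\}$, and so on. This gives $\Phi(\alpha_1,\dots,\alpha_m)\in U$.

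Finally, whether a derivable atom witnesses a member of $\mathrm{Gen}(\rho)$ depends only on its shape. If such an atom avoids $N$ flats, so does a stored atom of that shape. ∎

**Proof of Lemma 6.** The claim about variables follows from Lemma 3(c). Each non-blank argument of $\rho_j$ is a constant, a subterm of $r$, or a term $q^i\sigma_i$ with $i<j$. As $T$ is closed under subterms, Lemma 3(a) gives $q^j\sigma_j\theta\in T$ by induction on $j$. The term $w$ is itself of one of these three kinds, so $w\theta\in T$.

A request without blanks has at most one answer and does not extend the substitution. Only the boundedly many open subterms cause branching, and by Lemma 5 each gives polynomially many choices of polynomial size. The values of $\sigma_0$ are subterms of $r$. By Lemmas 2(a) and 3(c), each open step increases the tightness of the substitution by a bounded amount. ∎

**Proof of Lemma 7.** *The unfolding.* Take names with respect to $A=S\theta$, and let $U\tau$ be the name of $U\theta$. By induction on $s\in S$, the term $s\tau$ is the name of $s\theta$. In particular, $\tau\theta_A=\theta$.

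To see that $p\tau$ is an unfolding, order the variables by the height of their values. If $U\theta$ is a constant or the value of an earlier variable, one of the first two options applies. Otherwise let $U\theta=a=f(a_1,\dots,a_n)$. If $a_i\notin A$, the variable $Y_{a,i}$ has not been used before. If $a_i=s\theta$ with $s\in S$, the variables of $s$ have values of smaller height than $a$, so they are earlier. The third option therefore applies. Write $p\tau=(r_0,q)$. Then $r_0\theta_A=\bar t$.

*Default choices.* Each $q^j$ is the name of a Skolem subterm of $z$. The set $A$ contains the arguments of $z$, since the last component of $p$ is not a variable. Let $\rho^j$ be $q^j$ with its variable arguments blanked. Lemmas 1(b) and 4 give $s^j\in\mathrm{Gen}(\rho^j)$ with $s^j\theta_A=q^j\theta_A$.

In any run of $\mathsf{Complete}$ we have $\rho_j=\rho^j\sigma_{j-1}$. By Lemma 3(b), the term $s^j\sigma_{j-1}$ is a legal $j$-th choice, whatever the earlier choices were. We call it the *default* choice.

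Let $r=r_0\sigma_0$ and $\bar t=r\delta$. Then $\sigma_0\delta$ agrees with $\theta_A$ on the variables of $r_0$. If all choices are default, then by induction $\sigma_j\delta$ agrees with $\theta_A$ on its domain, since

$$q^j\sigma_j\delta=s^j\sigma_{j-1}\delta=s^j\theta_A=q^j\theta_A .$$

For this run, $\eta=\tau\sigma_m$ satisfies $\eta\delta=\theta$. So $\eta$ solves no $E_i$.

*Sampled choices.* Suppose that a run with $j-1$ sampled choices, followed by default ones, yields an $\eta$ that solves no $E_i$. Fix the first $j-1$ choices, let the $j$-th vary, and keep making default choices afterwards. The values of $\eta$ are then fixed terms in the arguments of the $j$-th choice. So the argument tuples for which $\eta$ solves $E_i$ form a flat. The default choice avoids these flats, of which there are at most $N$. By Lemma 5, some sampled choice avoids them too. Induction on $j$ completes the proof. ∎

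**Proof of Proposition 1.** *Size.* Let $\mathcal C'_0$ be the closure under meets of the bases and $(X_1,\dots,X_k)$. Let $\mathcal C'_{j+1}$ be the closure under meets of $\mathcal C'_j$ and the children of its members. The bases are $c_1$-tight for some bounded $c_1$. By Lemma 2(b), the patterns of all rounds are $c_1$-shallow.

A pattern that is new in round $j+1$ lies below, or equals, a child that is not in $\mathcal C'_j$. The parent of that child is strictly above it and is new in round $j$. By the chain bound of Lemma 2(b), the number of rounds is bounded. By Lemmas 2 and 6, each round takes polynomial time and turns a small decomposition into a small one.

*Inclusion $\supseteq$.* Write $\bar t=r\delta$, and let $w\in W(r)$. By Lemma 6, $z=w\delta\in T$. Every member of $\mathcal C$ above $(r,w)$ is above $(\bar t,z)$.

Conversely, let $(\bar t,z)\le p'\in\mathcal C$. By (1), $\delta$ solves $E((r,w),p')$. So this system has an mgu $\gamma$, and $\bar t\le r\gamma\in\mathcal C'$. Since $r$ is least, $r=r\gamma\xi$ for some $\xi$. Thus $\gamma\xi$ is the identity on the variables of $r$, and it solves the system. By (1), $(r,w)\le p'$. Hence $\mathcal C(\bar t,z)=\mathcal C(r,w)$.

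*Inclusion $\subseteq$.* Let $z\in T$, and let $p$ be the meet of $\mathcal C(\bar t,z)$ with the skeleton of $(\bar t,z)$. Apply Lemma 7 to the systems $E(p,p')$, for those $p'\in\mathcal C$ that are not above $(\bar t,z)$. The base $r_0$ that it provides belongs to $\mathcal C'$ and is above $\bar t$, so $\bar t\le r\le r_0$. We obtain $w\in W(r)$ such that $(r,w)$ is below $p$ and below none of these $p'$. The same members of $\mathcal C$ are then above $(r,w)$ and above $(\bar t,z)$. ∎

**Proof of Theorem 2.** Let $K$ be the set of constants of $\Sigma$.

*Local conditions.* The *$d$-view* of a ground tuple records, for each place of depth at most $d$, its Skolem symbol or the fact that it holds a constant. It also records which of these places hold equal subterms. Let $\mathrm{con}_d(\bar t)$ list the constants at these places. For each arity and each $d$, the possible views form a finite set that does not depend on $D$.

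A *local condition* consists of a number $d$ and an FO formula $\psi_v$ for each $d$-view $v$. It holds of $\bar t$ if $D\models\psi_v(\mathrm{con}_d(\bar t))$, where $v$ is the view of $\bar t$.

Deeper views determine shallower ones, so local conditions are closed under Boolean operations. They are also closed under quantification over constants. This is because, for a constant $c$, the view of $(\bar t,c)$ is determined by that of $\bar t$ and by the equalities between $c$ and $\mathrm{con}_d(\bar t)$.

A *selector term* is built with Skolem symbols from constants of $\Sigma$ and expressions "the subterm of $X$ at place $\pi$". Fix a sufficiently deep view of the variables. It determines whether a selector term is defined, and its symbols down to any prescribed depth. By cancelling common symbols, an equation between selector terms then reduces to equalities recorded in the view and equalities between constants. So these equations are local conditions, and substituting a selector term into a local condition gives a local condition. Conditions with undefined terms count as false. All these constructions are effective.

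We show by induction that each equational formula agrees on $T$ with a computable local condition, the same for all $D$. Only the existential quantifier remains to be treated. So let $Q(\bar X,Z)$ be a local condition of depth $d$.

*Witnesses of bounded depth.* Call a Skolem term *$e$-near* $\bar t$ if its birth atom has a derivation of depth at most $e$ from facts of $D$ and from birth atoms of subterms of $\bar t$ at depth at most $e$. We claim that, for a bounded $e$, the following holds. If $\bar t\in T^k$ and $Q(\bar t,z)$ for some $z\in T$, then $Q(\bar t,w)$ for some $w$ that is a constant or is $e$-near $\bar t$.

Let $p$ be the most general pattern that has the same symbols and constants as $(\bar t,z)$ at all places of depth at most $d$, and has equal subterms at these places wherever $(\bar t,z)$ does. It has bounded size, and its last component is not a variable. For each pair of these places holding different subterms in $(\bar t,z)$, form the system that equates the corresponding subterms of $p$. The number of these systems is at most some bounded $N\ge1$.

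Apply Lemma 7 with $r=\bar t$. We obtain a sampled completion $w$, which lies in $T$ by Lemma 6, such that $(\bar t,w)$ has the same view and constants as $(\bar t,z)$. Hence $Q(\bar t,w)$ holds.

The unfolding used has bounded size, so $\mathsf{Complete}$ makes boundedly many choices. By Lemma 5, each choice has a derivation of bounded depth. Its (D2) leaves are birth atoms of earlier choices, or of subterms of $\bar t$ at bounded depth. The term $w$ is a constant, such a subterm, or the last choice. Composing the derivations proves the claim.

*Writing out the derivations.* A *scheme* is a tree of depth at most $e$ with a rule at each inner node, matching predicates along its edges, and a predicate $g_f$ at its root. Each leaf carries either a database atom with new variables ranging over constants, or a Skolem symbol and a place of $\bar X$ of depth at most $e$. The second kind of leaf stands for the birth atom of the subterm at that place. There are finitely many schemes.

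Working up from the leaves, give each body variable the term at its first occurrence. Every argument of every atom becomes a selector term. The scheme describes a derivation exactly when its database atoms hold and finitely many equations between selector terms hold. These equations check the Skolem symbols at the leaves, and the repeated variables and constants in the bodies.

Let $s$ be the last argument at the root. Conjoin the conditions of the scheme with $Q(\bar X,s)$, and quantify the new variables existentially over constants. The result is a local condition. Take the disjunction over all schemes, together with "$Q(\bar X,c)$ for some constant $c$". For $\bar t\in T^k$, each disjunct yields a witness in $T$. By the claim, some disjunct holds whenever there is a witness. This completes the induction.

Finally, the view of a tuple of constants records only the equalities among them. So on such tuples, the local condition for $\varphi$ is an FO formula $\varphi^*$ on $D$. ∎
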